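# Optimal Caching Regret with Infrequent Recomputation and Immediate Hit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache can afford to process its request log only occasionally, but it notices its own hits at once. We determine the regret achievable with these two sources of information. The cache may switch freely among $n$ configurations over $T$ slots, and bounded bunches of requests are fixed in advance by an adversary. Suppose the log is processed once per $\tau$ slots, and let $m=\max\{2,\min\{n,\tau\}\}$. For the worst family of $n$ configurations, the minimax expected regret, in units of the maximum bunch size, is within absolute constants of**

$$\min\Big\{T,\ \sqrt{T\ln n}+\sqrt{m\tau}\,\frac{\ln n}{\ln m}\Big\}.$$

**A fixed, public, periodic schedule attains this order with polylogarithmic expected work per slot between executions. No random or adaptive schedule with the same number of executions improves it. For $T\ge n^2$, order $n/\ln n$ executions are necessary and sufficient for the full-information rate, however long the horizon. The same formula holds for prediction with expert advice when the learner's own reward is immediate and the other rewards are delayed by $\tau$ slots. The proof compares the policy with a martingale that absorbs its sampling noise.**

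***Index Terms*—Caching; Computational Cost; Regret; Bandit Feedback; Delayed Feedback**

## I. Introduction

Regret-optimal caching policies usually assume that the merits of all cache configurations are recomputed after each request [5]. Venkatesh, Chatterjee and Moharir [17] observe that this is impractical. They let requests arrive in bunches, run the caching algorithm at prescribed times, and charge for every execution. For bounded bunches, they bound the sum of regret and computation cost by $\mathcal O(T^{2/3})$. They ask for a lower bound and for a policy that attains it.

In their model, which is the closest to ours, the cache is frozen between executions. With period $\tau$, freezing forces regret of order $\sqrt{\tau T}$ [10]. However, a cache needs no recomputation to notice that it is missing. We keep the prescribed schedule and let the cache react to its own hits between executions. This turns the multiplicative price of infrequent computation into an additive one, whose exact order we find.

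Three lines of work in online learning give bounds for this model.

- Ignoring the log leaves an adversarial bandit problem, with regret of order $\sqrt{nT}$ [3], [4].
- Ignoring the hits leaves a batched or delayed experts problem, with regret of order $\sqrt{\tau T\ln n}$ [7], [18]. See [15] for batches chosen by an adversary.
- Lazy algorithms [2], [11], [12] give $\mathcal O(\sqrt{T\ln n}+\tau\ln n)$ with one execution per $\tau$ slots on average. They need an up-to-date log at times hidden from the adversary.

To our knowledge, the minimum of these three was the best available guarantee. With $n=T^{1/3}$ and $T^{1/3}$ executions it is of order $T^{2/3}$, whereas the optimum turns out to be $\sqrt{T\ln T}$. Bandits with extra observations [8], [16] are different, since there each observation concerns a single round. Cooperative bandits [6] combine local and delayed feedback, and the bound proved there retains a $\sqrt{\tau T}$ term.

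Several of our tools are borrowed. The update between executions is a reward–inaction rule [9], related to the Prod-type bandit algorithms of [19]. We also use the Shannon–Tsallis regularizer of [20], increasing learning rates [1], and implicit updates [14]. Resampling after a loss comes from [11], and paying for stale decisions with gains from reactive ones appears in [13]. The new ingredient is a randomly moving comparator, which removes the usual variance term from the bandit analysis.

### A. Our Contributions

All results concern expected regret against requests fixed in advance. Switching between configurations is free, and lower bounds are for the worst family of configurations.

- We find the *minimax regret for every budget of executions*, up to absolute constants. Periodic executions are optimal among all timing rules.
- We deduce the *optimal modified regret* for every computation cost, and the optimal regret when the log is *delayed*.
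- We show that *one hit/miss bit per interval* suffices to reduce the modified regret from order $T^{2/3}$ to order $\sqrt T$ on a fixed periodic schedule.

## II. The Model

There are $T$ slots and a family of $n\ge2$ admissible configurations, with repetitions allowed. Each configuration is a set of $\mathcal C$ files from a library of size $L$. The *standard cache* admits all such sets, so that $\ln n\le\mathcal C\ln(eL/\mathcal C)$.

**File requests and arrivals:** Slot $t$ brings $N_t\le N$ requests, where $N$ is known. An adversary who knows the policy, but not its random choices, fixes all arrivals and requests in advance. Let $g_t(i)\in[0,1]$ be the number of hits of configuration $i$ in slot $t$, divided by $N$. Our upper bounds hold for arbitrary vectors $g_t\in[0,1]^n$.

**Policies:** In slot $t$ the policy selects a configuration $I_t$ and then observes $g_t(I_t)$. At the end of a slot it may perform an *execution*, which reveals all past requests. The decision to execute may depend on everything observed so far. Initialization is not counted as an execution.

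Our policies execute every $\tau$ slots and use only the totals
$$G_k(i)=\sum_{t\in\text{interval }k}g_t(i).$$
The last interval may be shorter than $\tau$.

**Performance Metric:** The regret is
$$R=N\Big(\max_i\sum_{t=1}^Tg_t(i)-\mathbb E\sum_{t=1}^Tg_t(I_t)\Big).$$
Following [17], the *modified regret* adds $\mathcal K$ times the expected number of executions. A *minimax* value is the supremum over families of $n$ configurations, of the infimum over policies, of the supremum over request sequences.

We consider three settings.

1) **Setting 1:** *Budget on executions.* On every request sequence, the expected number of executions is at most an integer $B$, where $0\le B\le T-1$.
2) **Setting 2:** *Non-zero computation cost.* Each execution costs $\mathcal K>0$, and the objective is the modified regret.
3) **Setting 3:** *Delayed log.* In place of executions, at the start of slot $t$ the policy is given the requests of all slots up to $t-\tau$. It still observes its own hits immediately.

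We write $\asymp$ for equality up to absolute positive constant factors, and define
$$\Phi(\tau)=\min\Big\{T,\ \sqrt{T\ln n}+\sqrt{m\tau}\,\frac{\ln n}{\ln m}\Big\},\qquad m=\max\{2,\min\{n,\tau\}\}.$$
The period corresponding to a budget $B$ is $\tau_B=\lceil T/(B+1)\rceil$.

**The rule between executions:** For $2\le n\le\tau$ and a rate $\eta>0$, put
$$A=80\sqrt\tau,\qquad \gamma(x)=\frac1{1/\eta+A/\sqrt x},\qquad \Lambda=1+\frac{\ln n}5,\qquad \nu=\frac{\Lambda^5}n\le1.$$
Let $e_i$ denote the $i$th unit vector.

> **Algorithm 1** One interval of $s\le\tau$ slots
>
> **Input:** a positive probability vector $q$ and a rate $0<\eta\le\ln n/(5A\sqrt n)$. Set $p=q$.
>
> **for** $t=1$ to $s$ **do**
>
> 1. Draw $I\sim p$, use configuration $I$, and observe $g_t(I)$.
> 2. Toss an independent coin with success probability $\nu$. On failure set $\tilde w=p$. On success set $\tilde w=p+(w-p)/\nu$, where $w_i=p_i\gamma(p_i)/\sum_jp_j\gamma(p_j)$.
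> 3. With $\lambda_t=2-(t-1)/\tau$, update
> $$p\leftarrow p+\lambda_t^{-1}g_t(I)\gamma(p_I)(e_I-\tilde w).$$
>
> **end for**

Appendix A verifies that $p$ remains a positive probability vector. Store $p$ as a scalar times a vector kept in a binary tree of partial sums. A slot then takes $\mathcal O(\log n)$ arithmetic operations if the coin fails and $\mathcal O(n)$ otherwise, hence $\mathcal O(\log^5n)$ in expectation.

## III. Results

Our main result gives the tradeoff between regret and the number of executions for all values of the parameters. Proofs are in the appendices.

**Theorem 1.** *[Setting 1] The minimax regret is $\asymp N\Phi(\tau_B)$. This order is attained by executing every $\tau_B$ slots, with $\mathcal O(\log^5m)$ expected arithmetic operations per slot between executions.*

When $n\le\tau_B$, the rate is
$$\sqrt{T\ln n}+\sqrt{\frac{nT}{B+1}}.$$
This is the full-information regret of the whole horizon plus the bandit regret of a *single* interval. Thus, for $T\ge n^2$, regret $\mathcal O(N\sqrt{T\ln n})$ is achievable exactly when $B+1=\Omega(n/\ln n)$. When $n\ge\tau_B\ge2$, the additive term is $\tau_B\ln n/\ln\tau_B$.

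Restarting an ordinary bandit algorithm after each execution gives a guarantee that loses $\sqrt{n\tau}$ in every interval. The next theorem avoids this loss. For probability vectors $u$ and $q$, with $q$ positive, define
$$D(u,q)=\frac{\mathrm{KL}(u\|q)}\eta+2A\sum_i\frac{(\sqrt{u_i}-\sqrt{q_i})^2}{\sqrt{q_i}}.$$

**Theorem 2.** *[One interval] Let $2\le n\le\tau$, $s\le\tau$ and $0<\eta\le\ln n/(5A\sqrt n)$. For fixed $g_1,\dots,g_s\in[0,1]^n$ and every probability vector $u$, Algorithm 1 satisfies*
$$\sum_{t=1}^s\langle u,g_t\rangle-\mathbb E\sum_{t=1}^sg_t(I_t)\le3D(u,q)+32\eta s.$$

The term $32\eta s$ has the same order as under full information. The entire price of bandit feedback lies in the divergence $D$, which telescopes across intervals.

If the work between executions must be minimal, the following rule can be used. Given $\theta>0$, let
$$q_k(i)\propto\exp\Big(\theta\sum_{l<k}G_l(i)\Big).\tag{1}$$

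**One-bit rule:** Take $\theta=\min\{1/(2\tau),\,2\sqrt{(\ln n)/T}\}$. Before interval $k$, draw a primary and a spare configuration independently from $q_k$, and install the primary. View each slot as having $N$ request positions. Select at most one position in the interval, each with probability $2\theta/N$. If that position holds a request that misses, use the spare from the next slot to the end of the interval.

**Theorem 3.** *[Settings 1 and 2] For every period $\tau\ge1$, the one-bit rule has regret at most*
$$N\big(\sqrt{T\ln n}+2\tau\ln n\big).$$
*If $\ln n\le T$ and $\tau=\lceil\sqrt{\mathcal KT/(2N\ln n)}\rceil$, its modified regret is at most*
$$3N\sqrt{T\ln n}+3\sqrt{\mathcal KNT\ln n}.$$

This rule changes the cache at most twice per interval. For the standard cache, (1) is proportional to a product of file weights. It can therefore be sampled in $\mathcal O(L\mathcal C)$ operations by the recursion for elementary symmetric polynomials.

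For fixed $n$ and $\mathcal K$, and $N=T^{(1-\beta)/2}$ with $0<\beta<1$, the modified regret is $\mathcal O(T^{1-\beta/2})$. With a frozen cache, [17] obtains this order for free computation and $\mathcal O(T^{1-\beta/3})$ for costly computation.

**Theorem 4.** *[Setting 2] The minimax modified regret is*
$$\asymp\min_{0\le B\le T-1}\{N\Phi(\tau_B)+\mathcal KB\}.$$
*In particular, for $n\le T$ it is $\mathcal O\big(N\sqrt{T\ln n}+(\mathcal KN^2nT)^{1/3}\big)$.*

This answers the two questions of [17] for caches that react to their hits, in the worst case over families. For fixed $n$, $N$ and $\mathcal K$, the term involving the computation cost grows only as $T^{1/3}$.

Finally, an execution may take so long that its result is stale on arrival.

**Theorem 5.** *[Setting 3] For $1\le\tau\le T$, the minimax regret is $\asymp N\Phi(\tau)$. For the upper bound, it suffices to receive the totals $G_k$ one interval late.*

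## IV. Conclusion

A cache that reacts to its own hits pays only additively for processing its log rarely or late. We found the order of this price and showed that a periodic schedule achieves it.

Two restrictions suggest further work. First, our lower bound is for the worst family of configurations, so the exact dependence on $\mathcal C$ and $L$ for the standard cache remains open. Second, Algorithm 1 may change configuration in every slot. It would be useful to know the optimal tradeoff when fetching files is charged as well.

## Appendix A: Proof of Theorem 2

Write $D(v,p)=\sum_id(v_i,p_i)$, where $d=d_1/\eta+2Ad_2$ and
$$d_1(v,p)=v\ln\frac vp-v+p,\qquad d_2(v,p)=\frac v{\sqrt p}-2\sqrt v+\sqrt p.$$
Then $d$ is the Bregman divergence of $\psi(x)=(x\ln x-x)/\eta-4A\sqrt x$. Differentiation and the inequality $\ln z\le z-1$ give
$$p\,\partial_pd(v,p)=\frac{p-v}{\gamma(p)},\qquad d_1(v,p)\ge(\sqrt v-\sqrt p)^2.\tag{2}$$

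The first lemma shows that a common relative change of both arguments costs nothing beyond first order.

**Lemma 1.** *For $v,p>0$ and $x,y\ge-1/2$,*
$$d(v(1+x),p(1+y))\le d(v,p)+xv\,\partial_vd+yp\,\partial_pd+\frac{4v(x-y)^2}{\gamma(\min\{v,p\})}.$$

*Proof.* The remainder of $d_1$ after its linear terms is
$$v\Big[(1+x)\ln\frac{1+x}{1+y}-x+y\Big]\le\frac{v(x-y)^2}{1+y}\le2v(x-y)^2.$$
Put $X=\sqrt{1+x}$, $Y=\sqrt{1+y}$ and $r=\sqrt{v/p}$. The remainder of $d_2$, divided by $\sqrt p$, is
$$\begin{aligned}
&\frac{r^2(X-Y)^2}Y-r(r-1)(X-1)^2+\frac{r^2-1}2(Y-1)^2\\
&\quad=(X-Y)^2\Big(\frac{r^2}Y+r^2+r\Big)-\frac12\big[(r-1)(Y-1)+2r(X-Y)\big]^2.
\end{aligned}$$
We have $1/Y\le\sqrt2$ and $(X-Y)^2\le(x-y)^2/2$. Hence the remainder of $d_2$ is at most $2v(x-y)^2/\sqrt{\min\{v,p\}}$. Add the two bounds with weights $1/\eta$ and $2A$. ∎

**Lemma 2.** *Assume the hypotheses of Theorem 2. Let $v,p$ be positive probability vectors, and let $p'$ result from one step of Algorithm 1 with gain vector $g$ and $\lambda_t=\lambda\in[1,2]$. Then $p'$ is a positive probability vector. There is a random positive probability vector $v'$, determined by $I$ and the coin, such that $\mathbb Ev'=v$ and*
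$$\mathbb ED(v',p')\le\Big(1+\frac1{2\tau}\Big)D(v,p)-\frac{\langle v-p,g\rangle}\lambda+16\eta.$$

*Proof.* Abbreviate $D=D(v,p)$ and $\gamma_i=\gamma(p_i)$. Note that $\gamma_i\le\min\{\eta,\sqrt{p_i}/A\}$.

*Step 1: the update.* Since $\eta A\sqrt n\le\Lambda-1$,
$$\sum_i\frac{p_i}{\gamma_i}\le\frac1\eta+A\sqrt n\le\frac\Lambda\eta.\tag{3}$$
Cauchy–Schwarz gives $\sum_ip_i\gamma_i\ge\eta/\Lambda$, so $0\le w_i\le\Lambda p_i$. Thus $|\tilde w_i|\le Qp_i$, where $Q=\Lambda/\nu$ if the coin succeeds and $Q=1$ otherwise. Using $\eta\le\Lambda/(A\sqrt n)$ and $\nu=\Lambda^5/n$,
$$\eta Q\le\frac{\sqrt n}A\le\frac1{80},\qquad \eta^2\,\mathbb E[1+Q^2]\le\frac{3\eta^2\Lambda^2}\nu\le\frac3{\Lambda A^2}.\tag{4}$$

Write $p'_i=p_i(1+y_i)$, so that
$$y_i=\frac{g(I)\gamma_I}\lambda\cdot\frac{\mathbf 1\{I=i\}-\tilde w_i}{p_i}.$$
Then $\sum_ip_iy_i=0$ and $y_i\ge-1/80$, which proves the first claim. The vector $\tilde w$ is independent of $I$ and has mean $w$. Therefore
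$$\mathbb Ey_i=\frac{\gamma_i}\lambda\big(g(i)-\langle w,g\rangle\big),\qquad \mathbb Ey_i^2\le\frac{2\gamma_i^2}{p_i}+2\eta^2\mathbb EQ^2\le\frac8{A^2}.\tag{5}$$
In particular, $|\mathbb Ey_i|\le\gamma_i\le\eta$.

*Step 2: the comparator.* Let $F=\{i:v_i\le4p_i\}$ and $J=\sum_{i\in F}v_iy_i$. Define
$$v'_i=v_i(1+x_i),\qquad x_i=\mathbf 1\{i\in F\}(y_i-\mathbb Ey_i)-(J-\mathbb EJ).$$
Thus $v'$ copies the relative noise of $p'$ on $F$, with a correction that preserves total mass. We have $\sum_iv_ix_i=0$ and $\mathbb Ex_i=0$.

To bound $J$, put $z_i=\mathbf 1\{i\in F\}v_i/p_i-1$ and $\sigma^2=\sum_ip_iz_i^2$. Then $|z_i|\le3$. Both on and off $F$, we have $p_iz_i^2\le9(\sqrt{v_i}-\sqrt{p_i})^2$. By (2),
$$\sigma^2\le9\min\{1,\eta D\}.$$
Since $\sum_ip_iy_i=0$,
$$J=\sum_iz_ip_iy_i=\frac{g(I)\gamma_I}\lambda\big(z_I-\langle\tilde w,z\rangle\big),\qquad |J|\le\eta(|z_I|+Q\sigma).$$
Now (4) gives $|J|\le6/80$ and
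$$\operatorname{Var}J\le2\eta^2\sigma^2\,\mathbb E[1+Q^2]\le\frac{54\min\{1,\eta D\}}{\Lambda A^2}.\tag{6}$$
It follows that $x_i\ge-14/80$. Hence $v'$ is a positive probability vector, and Lemma 1 applies to every coordinate.

*Step 3: the divergence.* The terms linear in $x_i$ have mean zero. By (2) and (5), the terms linear in $y_i$ have total mean $\langle p-v,g\rangle/\lambda$. It remains to bound
$$4\sum_i\mu_i\,\mathbb E(x_i-y_i)^2,\qquad \mu_i=\frac{v_i}{\gamma(\min\{v_i,p_i\})}.$$

For $i\in F$, we have $\mu_i\le4p_i/\gamma_i$, because $x/\gamma(x)$ is increasing. Also $\mathbb E(x_i-y_i)^2=(\mathbb Ey_i)^2+\operatorname{Var}J$. By (3), (5) and (6),
$$\sum_{i\in F}\mu_i\,\mathbb E(x_i-y_i)^2\le4\sum_ip_i\gamma_i+\frac{4\Lambda}\eta\operatorname{Var}J\le4\eta+\frac{216D}{A^2}.$$

For $i\notin F$, we have $(\sqrt{v_i}-\sqrt{p_i})^2\ge v_i/4$, so (2) gives $\mu_i\le4d(v_i,p_i)$. Also
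$$\mathbb E(x_i-y_i)^2\le2\mathbb Ey_i^2+2\operatorname{Var}J\le124/A^2.$$
These coordinates contribute at most $496D/A^2$ to the sum.

The total remainder is therefore at most $16\eta+2848D/A^2\le16\eta+D/(2\tau)$. ∎

*Proof of Theorem 2.* By continuity, assume that $u$ is positive. Start from $v_1=u$ and construct $v_{t+1}$ by Lemma 2, conditionally on the past. Then $(v_t)$ is a martingale. Since $g_t$ is fixed in advance,
$$\mathbb E\langle v_t,g_t\rangle=\langle u,g_t\rangle.$$
Let $p_t$ be the algorithm's vector in slot $t$, and let $D_t=\mathbb ED(v_t,p_t)$. Multiply Lemma 2 by $\lambda_t$ and use $\lambda_t(1+1/(2\tau))\le\lambda_{t-1}$. This gives
$$\langle u,g_t\rangle-\mathbb Eg_t(I_t)\le\lambda_{t-1}D_t-\lambda_tD_{t+1}+32\eta.$$
Sum over $t$, noting that $\lambda_0\le3$ and $D_{s+1}\ge0$. ∎

## Appendix B: Proof of Theorem 3

For the distributions (1), put $\Psi_k=\theta^{-1}\ln\sum_iq_k(i)e^{\theta G_k(i)}$. The normalizing constants telescope, so
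$$\sum_k\Psi_k=\frac1\theta\ln\Big(\frac1n\sum_ie^{\theta\sum_kG_k(i)}\Big)\ge\max_i\sum_kG_k(i)-\frac{\ln n}\theta.\tag{7}$$

Fix an interval $k$ of length $s$, with primary $X$ and spare $Y$. Let $G_{>t}$ be the sum of its gain vectors after slot $t$. Given $X$, a switch occurs after slot $t$ with probability $2\theta(N_t/N-g_t(X))$, and these events are disjoint. (For general gain vectors, replace $N_t/N$ by $1$.) Taking moments under $q_k$, the expected gain is exactly
$$\begin{aligned}
&\mathbb EG_k+2\theta\sum_t\mathbb E\big[(N_t/N-g_t(X))(G_{>t}(Y)-G_{>t}(X))\big]\\
&\quad=\mathbb EG_k+2\theta\sum_t\operatorname{Cov}(g_t,G_{>t})\\
&\quad=\mathbb EG_k+\theta\operatorname{Var}G_k-\theta\sum_t\operatorname{Var}g_t.
\end{aligned}$$
Since $\theta\tau\le1/2$ and $e^z\le1+z+z^2$ for $z\le1$, we have $\Psi_k\le\mathbb EG_k+\theta\operatorname{Var}G_k$. The expected gain is thus at least $\Psi_k-\theta s/4$. By (7),
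$$R/N\le\frac{\ln n}\theta+\frac{\theta T}4\le\sqrt{T\ln n}+2\tau\ln n.$$
There are at most $T/\tau$ executions. With the stated period, the modified regret is at most
$$N\sqrt{T\ln n}+2N\ln n+2\sqrt{2\mathcal KNT\ln n},$$
which implies the second claim. ∎

## Appendix C: Upper Bound in Theorem 1

We prove $R=\mathcal O(N\Phi(\tau))$ for every period $1\le\tau\le T$. Period $\tau_B$ uses at most $B$ executions. Every policy has $R\le NT$, so only the second expression in $\Phi$ needs proof.

**Case 1: $n\le\tau$.** Take
$$\eta=\min\Big\{\frac13\sqrt{\frac{\ln n}T},\ \frac{\ln n}{5A\sqrt n}\Big\}.$$
Let $q_1$ be uniform. Run Algorithm 1 from $q_k$ in interval $k$, and then compute
$$q_{k+1}=\arg\max_u\{\langle u,G_k\rangle-3D(u,q_k)\}$$
over probability vectors $u$. The maximizer is positive because $\psi'(0+)=-\infty$. Its first-order condition gives, for every probability vector $u$,
$$\langle u-q_{k+1},G_k\rangle=3D(u,q_k)-3D(u,q_{k+1})-3D(q_{k+1},q_k).$$

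The vectors $q_k$ do not depend on the policy's random choices. We may therefore apply Theorem 2 with comparator $q_{k+1}$ and add this identity. The normalized regret against $u$ in an interval of length $s$ is at most
$$3D(u,q_k)-3D(u,q_{k+1})+32\eta s.$$
Since $D(e_i,q_1)\le(\ln n)/\eta+4A\sqrt n$, summing gives
$$R/N\le\frac{3\ln n}\eta+12A\sqrt n+32\eta T\le20\sqrt{T\ln n}+2160\sqrt{n\tau}.$$

**Case 2: $n>\tau\ge\tau_0$.** Put
$$\theta=\min\Big\{\frac1{20}\sqrt{\frac{\ln n}T},\ \frac{\ln\tau}{8\tau}\Big\},\qquad\eta=12\theta,\qquad M=\lceil4\sqrt\tau\rceil.$$
We have $\eta A\sqrt M=\mathcal O(\tau^{-1/4}\ln\tau)$. Choose the absolute constant $\tau_0\ge2$ so that, for $\tau\ge\tau_0$,
$$M\le\tau,\qquad \eta A\sqrt M\le\min\{1/2,(\ln M)/5\}.$$

Before interval $k$, draw $X_1,\dots,X_M$ independently from (1). Run Algorithm 1 on these $M$ configurations, starting from the uniform vector $\bar q$. By (2),
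$$3D(u,\bar q)\le3\big(1/\eta+2A\sqrt M\big)\mathrm{KL}(u\|\bar q)\le\frac{\mathrm{KL}(u\|\bar q)}{2\theta}.$$
Condition on the sample and apply Theorem 2 with $u_j\propto e^{2\theta G_k(X_j)}$. The expected gain is at least
$$\frac1{2\theta}\ln\Big(\frac1M\sum_je^{2\theta G_k(X_j)}\Big)-384\theta s=\Psi_k+\frac{\ln W}{2\theta}-384\theta s,$$
where $W=M^{-1}\sum_jZ_j^2$ and $Z_j=e^{\theta(G_k(X_j)-\Psi_k)}$.

We claim that $\mathbb E\ln W\ge0$. The $Z_j$ are independent, have mean $1$, and lie in $[1/\Gamma,\Gamma]$, where $\Gamma=e^{\theta\tau}\le\tau^{1/8}$. Let $V=\operatorname{Var}Z_1$ and $\bar W=\mathbb EW=1+V$. Then
$$\operatorname{Var}W\le\frac{\mathbb E(Z_1^2-1)^2}M\le\frac{4\Gamma^2V}M.$$
The inequality $\ln z\ge1-1/z$ gives $\ln\bar W\ge V/\bar W$ and
$$\ln W\ge\ln\bar W+\frac{W-\bar W}{\bar W}-\frac{(W-\bar W)^2}{\bar WW}.$$
As $W\ge\Gamma^{-2}$, we obtain $\mathbb E\ln W\ge(V/\bar W)(1-4\Gamma^4/M)\ge0$.

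Now (7) yields
$$R/N\le\frac{\ln n}\theta+384\theta T\le40\sqrt{T\ln n}+\frac{8\tau\ln n}{\ln\tau}.$$

**Case 3: $n>\tau$ and $\tau<\tau_0$.** Theorem 3 suffices, since $\ln m\le\ln\tau_0$.

Algorithm 1 is run on at most $m$ configurations in Cases 1 and 2, and the one-bit rule takes constant work per slot. This gives the stated running time. ∎

## Appendix D: Lower Bound in Theorem 1

The following lemma implies the lower bound and is also used for Theorem 4.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. For all $n,T,B$, there are a family of $n$ configurations and a distribution on request sequences under which every policy has nonnegative expected regret. A policy that makes at most $B+1$ executions in expectation under this distribution has expected regret at least $cN\Phi(\tau_B)$.*

*Proof.* Write $\tau=\tau_B$. Every slot will contain $N$ requests for a single file, so we normalize to $N=1$.

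For integers $a,b$ with $a^b\le n$, let configuration $(i_1,\dots,i_b)\in[a]^b$ hold the files
$$0,\ (1,i_1),\ \dots,\ (b,i_b).$$
Repeat configurations to obtain $n$ of them. A further file $\bot$ belongs to none, and is requested in all slots not specified below.

*First distribution.* Take $a=2$ and $b=\min\{T,\lfloor\log_2n\rfloor\}$, and form $b$ epochs of length $\ell=\lfloor T/b\rfloor$. Each slot of epoch $j$ requests $(j,1)$ or $(j,2)$ according to an independent fair coin.

Every policy gains $\ell/2$ per epoch in expectation. The best configuration gains $\ell/2+|S|/2$, where $S$ is a sum of $\ell$ independent signs. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{\ell/3}.$$
The expected regret is therefore at least $\sqrt{bT}/5=\Omega(\min\{T,\sqrt{T\ln n}\})$, whatever the number of executions. If $\tau<512$, this is already $\Omega(\Phi(\tau))$.

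*Second distribution.* Let $\tau\ge512$. We hide the bandit instance of [4] in short windows. Set
$$s=\Big\lfloor\frac\tau{256}\Big\rfloor,\quad a=\min\{n,s\},\quad b=\min\Big\{B+1,\Big\lfloor\frac{\ln n}{\ln a}\Big\rfloor\Big\},\quad h=\Big\lfloor\frac T{2bs}\Big\rfloor,$$
and $\varepsilon=\frac18\sqrt{a/s}$. Since $T/(B+1)\ge\tau/2\ge128s$, we have $h\ge32(B+1)/b$.

Form $b$ epochs, each consisting of $2h$ windows of length $s$. Independently for each epoch $j$, choose a window $W_j\in[2h]$ and a value $V_j\in[a]$ uniformly. Given these choices, the slots are independent. Each slot of the epoch requests file $0$ with probability $1/2$. A slot in window $W_j$ requests $(j,V_j)$ with probability $\varepsilon$. The remaining probability goes to $\bot$.

Configuration $(V_1,\dots,V_b)$ hits whenever any configuration does, so regret is nonnegative. In each slot of window $W_j$ in which the policy has $i_j\ne V_j$, it loses $\varepsilon$ in expectation.

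Fix $j$. Let $P_0$ be the law obtained by removing the special window from epoch $j$. Let $P_{w,v}$ be the actual law given $(W_j,V_j)=(w,v)$. Call a slot of window $w$ *early* if no execution has occurred at the end of a previous slot of that window. Let $Y_{w,v}\in[0,s]$ count the early slots with $i_j\ne v$, and let $U_{w,v}$ count those with $i_j=v$.

Both counts are determined by the policy's random seed, the requests before the window, and the hits observed in early slots. Under $P_0$ and $P_{w,v}$, this record differs only through early slots with $i_j=v$, where the hit probabilities are $1/2$ and $1/2+\varepsilon$. By the chain rule, the relative entropy of the record under $P_0$ with respect to $P_{w,v}$ is
$$-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E_0U_{w,v}\le4\varepsilon^2\,\mathbb E_0U_{w,v}.$$
We have $\sum_vU_{w,v}\le s$. Pinsker's and Jensen's inequalities therefore bound the total variation distance, averaged over $v$, by $\sqrt{2\varepsilon^2s/a}<1/4$.

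If window $w$ contains no execution, then $a^{-1}\sum_vY_{w,v}=s(1-1/a)\ge s/2$. Consequently,
$$\frac1a\sum_v\mathbb E_{w,v}Y_{w,v}\ge s\Big(\frac14-\frac12P_0(\text{window }w\text{ contains an execution})\Big).\tag{8}$$

Let $B_j$ be the expected number of executions in epoch $j$ under the actual law. With probability $1/2$ we have $W_j>h$, and then the first $h$ windows follow $P_0$. Hence
$$\sum_{w\le h}P_0(\text{window }w\text{ contains an execution})\le2B_j.$$
Sum (8) over $w\le h$ with weight $\varepsilon/(2h)$. The expected regret in epoch $j$ is at least $(\varepsilon s/2)(1/4-B_j/h)$. If $\sum_jB_j\le B+1$, the total is at least
$$\frac{\varepsilon s}2\Big(\frac b4-\frac b{32}\Big)\ge\frac{b\sqrt{as}}{80}.$$

Note that $s\ge\tau/512$ and $m/512\le a\le m$. If $b=\lfloor\ln n/\ln a\rfloor$, then $b\sqrt{as}=\Omega(\sqrt{m\tau}\ln n/\ln m)$. Otherwise $b=B+1$ and $a<n$, so $a=s$ and $b\sqrt{as}\ge T/512$.

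In both cases the expected regret is $\Omega(\min\{T,\sqrt{m\tau}\ln n/\ln m\})$. Whichever of the two distributions gives the larger bound proves the lemma. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $V$ be the displayed minimum. Appendix C gives the upper bound $\mathcal O(V)$.

For the lower bound, take $B=\min\{T-1,\lfloor V/(2\mathcal K)\rfloor\}$. Then $\mathcal KB\le V/2$, so $N\Phi(\tau_B)\ge V/2$. Use the distribution of Lemma 3.

- If a policy makes at most $B+1$ executions in expectation, its expected regret is at least $cV/2$.
- Otherwise $B<T-1$, since there are only $T$ slots. Then the computation cost exceeds $\mathcal K(B+1)>V/2$, and the expected regret is nonnegative.

For the last claim, $2\le m\le n$ implies $\sqrt m/\ln m=\mathcal O(\sqrt n/\ln n)$. Hence $\Phi(\tau)=\mathcal O(\sqrt{T\ln n}+\sqrt{n\tau})$. Use the period
$$\tau=\min\Big\{T,\ \Big\lceil\big(\mathcal KT/(N\sqrt n)\big)^{2/3}\Big\rceil\Big\},$$
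which requires at most $T/\tau$ executions, and none if $\tau=T$. Rounding contributes $\mathcal O(N\sqrt n)$, which is absorbed because $n\le T$. ∎

*Proof of Theorem 5.* Run two copies of the policy of Appendix C, one on the odd intervals and one on the even intervals. The totals $G_k$ are needed only at the start of interval $k+2$, by which time they are available. Each copy sees at most $T$ slots and has regret $\mathcal O(N\Phi(\tau))$, as follows by padding its sequence with empty slots. The total regret is at most the sum of the two.

Conversely, executing every $\tau$ slots reveals all requests up to slot $t-\tau$ before slot $t$. Every policy for Setting 3 can thus be simulated in Setting 1 with $B=\lceil T/\tau\rceil-1$. Here $\tau/2\le\tau_B\le\tau$, so $\Phi(\tau_B)\ge\Phi(\tau)/2$, and Theorem 1 applies. ∎
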